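# A short proof of the Back Door Theorem for Chain Event Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Back Door Theorem of Thwaites, Smith and Riccomagno concerns an amenable manipulation of a finite Chain Event Graph to a set of positions that is simple conditioned on a variable $Z$. Provided the conditioning events have positive probability, it identifies the effect on a downstream variable by adjustment for $Z$. We give a short, self-contained proof. For each value of $Z$, the paths to the target set form a rectangular array. Kraft's inequality, applied to a row and to a column, yields two bounds which must both be equalities, and the formula follows. The proof does not require the target set to be simple in the whole graph, either before or after the manipulation.

*Keywords:* Back Door Theorem; Causal manipulation; Chain Event Graph; Kraft's inequality

## 1. Introduction

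Pearl's Back Door Theorem [3] gives graphical conditions under which the effect of an intervention on a Bayesian Network can be computed from observations of the idle system. The Chain Event Graph (CEG) [5] is a model for discrete processes whose possible developments depend on what has already happened. Thwaites, Smith and Riccomagno [8, Theorem 1] proved a Back Door Theorem for CEGs whose hypotheses can be read from the edges and colours of the graph. It allows several edges on one path to be manipulated.

Earlier versions appear in [7] and in Riccomagno and Smith [4], whose hypotheses include an independence between two classes of positions. Thwaites [6] later gave a Back Door criterion for singular manipulations, stated as equalities between conditional probabilities, and Yu and Smith [9] adapted it to stochastic manipulations. These results have different hypotheses from [8], where the required independence has to be derived from the colouring.

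The proof in [8] first factorises the probability of reaching a target position and identifies both factors. A further lemma transfers the factorisation between the CEG and its subgraphs. The factorisation is then used in both the idle and the manipulated system, and a calculation with sums over two sets of positions finishes the argument.

We keep two ideas from this work: separating out the *refining* edges of a path [8], and treating each value of $Z$ in its own subgraph [4,8]. The new step is to bound the manipulated probabilities instead of calculating them. For a simple target set $W$, let $r_w$ be the product of the probabilities on the refining edges of a path to $w\in W$. Kraft's inequality [1,2] shows that the manipulated probability $\hat\pi(w)$ of reaching $w$ satisfies

$$\hat\pi(w)\le r_w,\qquad\text{and also that}\qquad \sum_{w\in W}r_w\le 1 .$$

The manipulation forces every unit into $W$, so equality holds throughout. We therefore never need the colouring of the manipulated graph or the new probabilities on the manipulated edges.

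Section 2 gives the definitions. Section 3 treats a manipulation to a simple set, and Section 4 states the Back Door Theorem. The complete proof is in Appendix A and uses no outside result. Appendix B, which the proof does not need, discusses the reading of two definitions in [8].

## 2. Chain Event Graphs

### 2.1. Definition

We list only the properties of a CEG that we use.

**Definition 1.** A CEG $C$ is a finite directed acyclic graph, possibly with parallel edges, in which every vertex lies on a path from the root $w_0$ to the sink $w_\infty$. Vertices other than the sink are called *positions*. Each edge $e$ has a colour and a probability $\pi(e)$, such that:

1. the probabilities on the edges leaving a position sum to one;
2. edges of the same colour have the same probability;
3. the edges leaving a position have different colours.

In [8] a colour names one outcome of the random variable attached to a stage, which gives items 2 and 3. An edge drawn without colour has a colour of its own.

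A unit walks from the root to the sink, and the probability of a path is the product of the probabilities on its edges. We write $\pi(w)$ for the probability of passing through the position $w$, and $\pi(W)$ for that of passing through the set $W$.

### 2.2. Simple sets of positions

A nonempty set $W$ of positions is *regular* if no directed path contains two of its members. (In [8] the members must also have no common parent. We do not need this.) A *route* is a path from the root to a member of $W$. An edge *leads to* $w$ if it lies on a path from the root to $w$, and it leads to $W$ if it lies on a route.

**Definition 2.** Let $W$ be regular. A position with an outgoing edge that leads to $W$ is

1. *defining* if it also has an outgoing edge that does not lead to $W$;
2. *refining* if all its outgoing edges lead to $W$, but there is no single $w\in W$ to which they all lead;
3. *passive* otherwise.

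An edge of a route has the type of the position it leaves. The *word* of a route is the sequence of colours of its non-refining edges.

**Definition 3.** A regular set $W$ is *simple* if:

- **(S1)** only one edge from each defining position leads to $W$;
- **(S2)** for each $w\in W$, at most one edge from each refining position leads to $w$;
- **(S3)** for each route and each $w\in W$, some route to $w$ has the same word;
- **(S4)** for each $w\in W$, the product $r_w$ of the probabilities on the refining edges is the same for all routes to $w$.

Conditions (S1)–(S3) correspond to items 1, 2 and 3(a) of [8, Definition 8]. Condition (S4) follows from item 3(b), which asks that these edges have the same colours.

By regularity no route is an initial segment of another. Two distinct routes therefore have a first position at which they take different edges, and we say that they *part* there.

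## 3. Manipulations and their effects

A manipulation replaces the edge probabilities $\pi$ by new ones $\hat\pi$. We prune nothing: a deleted edge is given probability zero, and a position that can no longer be reached keeps its old outgoing probabilities.

**Definition 4.** A manipulation is *weakly amenable* for a regular set $W$ if:

- **(M1)** $\hat\pi(W)=1$;
- **(M2)** $\hat\pi(e)=\pi(e)$ for every edge $e$ that does not leave a defining position of $W$.

An *amenable* manipulation [8, Definition 9] satisfies these conditions and also has $W$ simple in both the idle and the manipulated graph. Our proofs are unchanged if the new probabilities at defining positions depend on the unit's history, as they may for a manipulation of the underlying event tree.

As in [8], an *effect variable* $Y$ is one realised downstream of $W$: its value on a path through $w\in W$ depends only on the part of the path from $w$ onwards. Its values on paths that miss $W$ play no role. We use the same letter $Y$ in both systems.

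Our one tool is a weighted form of Kraft's inequality for prefix codes.

**Lemma 1.** *Let $F$ be a set of routes to a regular set, any two of which part at a position in a set $A$. Let $\pi_A(\mu)$ be the product of the probabilities on those edges of $\mu$ that leave positions in $A$. Then $\sum_{\mu\in F}\pi_A(\mu)\le 1$.*

**Lemma 2.** *Let $W$ be simple, let the manipulation be weakly amenable for $W$, and let $Y$ be an effect variable. Then*

$$\pi(Y=y,\,W)=\pi(W)\,\hat\pi(Y=y).$$

**Proof.** Both lemmas are proved in Appendix A. □

For amenable manipulations, Lemma 2 gives the formula of [8, Lemma 2]. The following example shows the array on which our proof rests.

**Example 3.1.** A patient is at high risk with probability $\gamma$ and at low risk otherwise. Independently, the patient sees a senior doctor with probability $\alpha$ and a junior doctor otherwise. These doctors give treatment with probabilities $\delta$ and $\delta'$ respectively, whatever the risk. Recovery depends only on risk and treatment, so a treated patient reaches one of two positions, $W=\{w_{\rm high},w_{\rm low}\}$.

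The risk edges are refining, the doctor edges are passive and the treatment edges are defining. The four routes have the following idle probabilities.

| word | $w_{\rm high}$ | $w_{\rm low}$ |
|---|---|---|
| senior, treats | $\gamma\cdot\alpha\delta$ | $(1-\gamma)\cdot\alpha\delta$ |
| junior, treats | $\gamma\cdot(1-\alpha)\delta'$ | $(1-\gamma)\cdot(1-\alpha)\delta'$ |

Routes in one row part at a refining position, and routes in one column part at a passive position. The column sums are proportional to $\gamma$ and $1-\gamma$, which are the probabilities of the two positions when every patient is treated.

## 4. The Back Door Theorem

Let $K$ be a *fine cut*, that is, a set of positions which every root-to-sink path meets exactly once. Partition $K$ into sets $K_z$, and let $Z$ take the value $z$ on the paths through $K_z$.

When $\pi(Z=z)>0$, let $C_z$ be the CEG consisting of $K_z$ and everything downstream of it, with colours and probabilities retained, together with a new root. This root is joined to each $k\in K_z$ by an edge of probability $\pi(k)/\pi(Z=z)$. Let $W_z$ be the set of members of $W$ that lie in $C_z$.

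**Definition 5.** A regular set $W$ is *simple conditioned on $Z$* if:

- **(B1)** every position of $K$ belongs to $W$ or has a directed path to $W$;
- **(B2)** $W_z$ is simple in $C_z$ whenever $\pi(Z=z)>0$.

Both conditions are part of [8, Definition 11].

**Theorem 1.** *Let $W$ be simple conditioned on $Z$, let the manipulation be weakly amenable for $W$, and let $Y$ be an effect variable. Suppose that $\pi(W,Z=z)>0$ whenever $\pi(Z=z)>0$. Then*

$$\hat\pi(Y=y)=\sum_z\frac{\pi(Y=y,\,W,\,Z=z)}{\pi(W,\,Z=z)}\;\pi(Z=z),$$

*where the sum is over the values $z$ of positive probability.*

**Proof.** See Appendix A. □

The positivity assumption says only that the right-hand side is defined, and it is automatic when all idle edge probabilities are positive. Every amenable manipulation is weakly amenable, so Theorem 1 contains [8, Theorem 1]. It also covers sets $W$ that are not simple in $C$, where adjustment for $Z$ can change the answer.

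**Example 4.1.** A patient is admitted to one of two equally likely wards, indexed by $Z$. Each ward operates as in Example 3.1, with its own parameters. The four positions reached by treated patients form a set $W$ that is simple conditioned on $Z$.

Suppose that the wards treat $1/4$ and $3/4$ of their patients, and that their treated patients recover with probabilities $0.2$ and $0.6$ respectively. By Theorem 1, treating everyone gives a recovery probability of $0.4$. In the idle system $\pi(\text{recovery}\mid W)=0.5$, so by Lemma 2 the set $W$ is not simple in $C$.

## 5. Discussion

The proof rests on where two routes can part. Routes with the same endpoint part at a passive position, and routes with the same word part at a refining position. Together these facts make the correspondence in (S3) one-to-one, a property that [8] uses without comment. Separately, they give the two applications of Kraft's inequality.

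The identity $\sum_w r_w=1$ and the factorisation of the manipulated probabilities, which are separate steps in [8], then come from a single line, inequality (A.2). All the products of probabilities are formed inside one graph $C_z$, so no transfer lemma is needed.

## Appendix A. Proofs

**Proof of Lemma 1.** Start a walk at the root, and continue it as long as the path traced is a proper initial segment of some member of $F$. At a position in $A$, choose the next edge according to $\pi$. At any other position, all members of $F$ that extend the path traced take the same edge, since they cannot part there, and the walk takes that edge. The walk ends having traced $\mu\in F$ with probability $\pi_A(\mu)$, and these events are disjoint. □

**Proof of Lemma 2.** By (S1), two routes cannot part at a defining position. If they part at a refining position, they have different endpoints by (S2). If they part at a passive position, they have different words, because a common initial segment is followed by two different colours. Hence:

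1. distinct routes with the same endpoint part at a passive position;
2. distinct routes with the same word part at a refining position.

So a route is determined by its word and its endpoint, and by (S3) every combination occurs. The routes thus form an array, with one row for each word $\nu$ and one column for each $w\in W$.

Let $q_\nu$ be the product of the probabilities of the colours in $\nu$. By (S4), the route in row $\nu$ and column $w$ has idle probability $q_\nu r_w$. Summing the column gives

$$\pi(w)=s\,r_w,\qquad\text{where } s=\sum_\nu q_\nu. \tag{A.1}$$

Now let $p(\mu)$ be the product of the probabilities on the passive edges of $\mu$. By (M2) the manipulation leaves refining and passive edges alone, so a route $\mu$ to $w$ has manipulated probability at most $r_w\,p(\mu)$. By fact 1 and Lemma 1, the numbers $p(\mu)$ in a column sum to at most one. Hence $\hat\pi(w)\le r_w$. By fact 2 and Lemma 1 applied to any row, $\sum_w r_w\le1$. Using (M1),

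$$1=\sum_{w\in W}\hat\pi(w)\le\sum_{w\in W}r_w\le 1. \tag{A.2}$$

Therefore $\hat\pi(w)=r_w$ for every $w$, and (A.1) becomes $\pi(w)=s\,\hat\pi(w)$.

By regularity, no position in or downstream of $W$ is defining. So the probability $t_w(y)$ that a walk started at $w$ yields $Y=y$ is the same in both systems, and

$$\pi(Y=y,\,W)=\sum_{w\in W}\pi(w)\,t_w(y)=s\sum_{w\in W}\hat\pi(w)\,t_w(y)=s\,\hat\pi(Y=y).$$

Summing over $y$ shows that $s=\pi(W)$. □

**Proof of Theorem 1.** Consider a position strictly upstream of the fine cut $K$. Each of its outgoing edges leads to $K$, and hence to $W$ by (B1). So the position is not defining and, by regularity, is not in $W$. By (M2), $\hat\pi(k)=\pi(k)$ for every $k\in K$, and in particular $\hat\pi(Z=z)=\pi(Z=z)$.

Fix $z$ of positive probability. Given $Z=z$, the idle and the manipulated unit both move from $K$ onwards as walks on $C_z$, with the same probabilities on the root edges. The manipulated unit reaches $W_z$ with probability one. A position of $C_z$ other than the root has the same downstream graph as in $C$, so it is defining for $W_z$ exactly when it is defining for $W$. The induced manipulation of $C_z$ is therefore weakly amenable for $W_z$. By (B2), Lemma 2 applies in $C_z$ and gives

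$$\pi(Y=y,\,W\mid Z=z)=\pi(W\mid Z=z)\;\hat\pi(Y=y\mid Z=z).$$

Divide by $\pi(W\mid Z=z)$, multiply by $\pi(Z=z)=\hat\pi(Z=z)$, and sum over $z$. □

## Appendix B. Reading the definitions

**Comparing routes.** Item 3(a) of [8, Definition 8] asks for routes whose colours differ only on refining edges. In (S3) we delete the refining edges and compare what remains, in keeping with the use of this condition in [8, Appendix A]. One could instead compare edge by edge. Say that two routes *match* if they have the same length and, for each $i$, their $i$th edges have the same colour or are both refining. Assume (S1), (S2), and that every route is matched by some route to each $w\in W$. We show that matching routes have their refining edges in the same places, so that (S3) holds on this reading too.

Suppose not, and let $i$ be the least index at which this fails for some matching pair $\mu,\mu'$. Say the $i$th edge of $\mu$ is not refining, while that of $\mu'$ is refining and leaves $v$. These two edges have the same colour. Since $v$ is refining, some route $\kappa$ follows $\mu'$ to $v$ and leaves by a different edge $e$. Let $\kappa'$ match $\mu$ and have the same endpoint as $\kappa$.

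By fact 1 in the proof of Lemma 2, which does not use (S3) or (S4), $\kappa$ and $\kappa'$ can part only at a passive position. By the minimality of $i$, their first $i-1$ edges spell the same word, so they do not part before $v$. Nor do they part at $v$, so the $i$th edge of $\kappa'$ is $e$. But $\kappa'$ matches $\mu$, so $e$ has the colour of the $i$th edge of $\mu'$. This contradicts item 3 of Definition 1.

**Colours and probabilities.** Colours must denote outcomes of stages, as in [8, Definition 1], and not merely numerical probabilities. Otherwise the theorem is false, even for amenable manipulations.

To see this, let the root have two edges of probability $1/2$, to $v_1$ and $v_2$. Let each $v_j$ have three edges of probability $1/3$, each followed by a defining edge to $w_j$. Give these defining edges probabilities $1/2,1/2,1/4$ for $j=1$ and $1/2,1/4,1/4$ for $j=2$. If colours were numbers, $W=\{w_1,w_2\}$ would be simple both before and after the manipulation that sets the defining edges to probability one. Yet $\hat\pi(w_1)=1/2$ and $\pi(w_1\mid W)=5/9$, so the formula would fail with $K=\{w_0\}$.
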